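# Efficiency of the Model Order Reduction Steiglitz-McBride method in open loop: a proof from the normal equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Model Order Reduction Steiglitz-McBride (MORSM) method of Everitt, Galrinho and Hjalmarsson reduces a high order ARX model to a rational plant model by least squares. Their main theorem says that one iteration attains the asymptotic covariance of the prediction error method. Its proof rests on a central limit theorem for ARX estimates of growing dimension and on a projection argument. We replace both by one use of the ARX normal equations. The setting is a stable Box-Jenkins system in open loop, with known plant orders, a bounded input, noise with ten moments, and an ARX order $n\to\infty$ with $n^4/N\to0$, where $N$ is the sample size. The original statement needs two corrections. The order must not grow too slowly ($n/\log N\to\infty$ suffices), and convergence of second moments needs a safeguard against very large estimates. We prove the corrected theorem and give counterexamples to the uncorrected one.

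## 1 Introduction

The prediction error method (PEM) sets the standard of accuracy for Box-Jenkins models, but its cost function is non-convex [7]. Several methods avoid this cost function by starting from a high order ARX model. Zhu and Hjalmarsson [13] use that model to whiten the noise before running the Steiglitz-McBride iterations [12]. Everitt, Galrinho and Hjalmarsson [2] also use it to simulate the output. Their method, MORSM, reaches the accuracy of PEM after one iteration [2, Theorem 6.2].

The proof in [2] first finds the limit law of linear functions of the ARX estimate, and then carries it through the reduction step. It imports an almost sure rate and a central limit theorem in growing dimension from Ljung and Wahlberg [8, Theorems 3.1 and 7.3]. The resulting covariance is a limit involving the inverse of a growing matrix, and a projection lemma is needed to evaluate it. The analysis of the related semi-parametric weighted null-space fitting method [4] follows the same pattern.

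More recently, Mu [9] has obtained efficiency for a different estimator by appending a Gauss-Newton step. Liu, Wang and Mu [6] have proved ARX rates in probability under weak moment conditions. Neither result gives the limit law of MORSM.

The limit law of the ARX estimate is in fact not needed. In open loop, the gradient of the predictor is a filtered input. Apart from an exponentially small tail, it is a linear combination of ARX regressors, so it is exactly orthogonal to the ARX residual. This turns the MORSM error into a martingale of fixed dimension plus products of small terms.

The device is familiar from series estimators in semiparametric statistics; see Newey [10] and Newey and Robins [11]. Our entrywise treatment of the ARX covariance matrix goes back to Berk [1], and the error equation of Section 4 is a rearrangement of the one in [2].

This paper does three things. First, it proves consistency and efficiency of MORSM using only Burkholder's inequality and the ordinary martingale central limit theorem as external results. Second, it slightly weakens the assumptions of [2] on the noise and on the maximal ARX order. Third, it shows that the efficiency theorem as printed must be corrected, by a lower bound on the ARX order and, for the statement on moments, by a safeguard. All comments refer to the preprint [2]; a journal version is [3].

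## 2 Preliminaries

Signals are indexed by $t\in\mathbb Z$, $q^{-1}$ is the delay operator, and $\mathcal F_t=\sigma(w_s,e_s:s\le t)$.

**Assumption 2.1 (True system).** The scalar data satisfy
$$y=G^\circ u+v,\qquad v=H^\circ e,\qquad G^\circ=L^\circ/F^\circ .$$
Here $L^\circ$ and $F^\circ$ are coprime polynomials in $q^{-1}$, of known degrees $m_l\ge1$ and $m_f$, with constant terms $0$ and $1$. The filter $H^\circ$ is rational and monic, and $G^\circ$, $H^\circ$, $1/H^\circ$ are stable.

**Assumption 2.2 (Input).** We have $u=F_uw$, with $F_u$ rational, stable and inversely stable. The sequence $w$ is uniformly bounded and independent of $e$, with $\mathrm E[w_t|\mathcal F_{t-1}]=0$ and $\mathrm E[w_t^2|\mathcal F_{t-1}]=\sigma_w^2>0$.

**Assumption 2.3 (Noise).** We have $\mathrm E[e_t|\mathcal F_{t-1}]=0$, $\mathrm E[e_t^2|\mathcal F_{t-1}]=\sigma_\circ^2>0$ and $\sup_t\mathrm E|e_t|^{10}<\infty$.

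In [2] the last bound is imposed without the expectation. The present form includes Gaussian noise.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a filter $X=\sum_{i\ge0}x_iq^{-i}$, let
$$\|X\|=\sum_{i\ge0}|x_i|,\qquad X_n=\sum_{i=0}^nx_iq^{-i}.$$
Also, $\Gamma_n=[q^{-1}\ \cdots\ q^{-n}]^\top$. Constants in $O(\cdot)$ are deterministic and independent of $N$, $n$ and $t$; they may depend on the iteration number $k$. Since $u$ is bounded, all filters, including random ones, satisfy
$$\|XZ\|\le\|X\|\,\|Z\|,\qquad Xu_t=O(\|X\|). \tag{1}$$

Sample covariances and their errors are denoted by
$$\langle x,z\rangle=\frac1N\sum_{t=1}^Nx_tz_t^\top,\qquad \Delta(x,z)=\langle x,z\rangle-\mathrm E\,x_tz_t^\top .$$

**Lemma 2.1.** Let Assumptions 2.2 and 2.3 hold, and let $x=Xw+X'e$ and $z=Zw+Z'e$, with deterministic scalar filters of finite norm. Then
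$$\|\Delta(x,z)\|_5=O\big(N^{-1/2}(\|X\|+\|X'\|)(\|Z\|+\|Z'\|)\big).$$

*Proof.* See Appendix A.

## 3 The Prediction Error Method

### 3.1 Box-Jenkins model

Let $\theta=[f_1\cdots f_{m_f}\ l_1\cdots l_{m_l}]^\top$ parameterize $F(\theta)=1+\sum f_iq^{-i}$ and $L(\theta)=\sum l_iq^{-i}$, with true value $\theta_\circ$. Put $A^\circ=1/H^\circ$ and $B^\circ=G^\circ A^\circ$, so that
$$A^\circ y-B^\circ u=A^\circ v=e .$$
The gradient of the predictor with respect to $\theta$, at the true system, is
$$\psi=\Psi u,\qquad \Psi=\frac1{F^\circ}\begin{bmatrix}-B^\circ\Gamma_{m_f}\\ A^\circ\Gamma_{m_l}\end{bmatrix}.$$
Let $M=\mathrm E\,\psi_t\psi_t^\top$. The asymptotic covariance of PEM is $\sigma_\circ^2M^{-1}$, which is the Cramér-Rao bound for Gaussian noise [7]. The matrix $M$ is the $M_{CR}$ used in the proof in [2]; the displayed definition there has an extra factor $\sigma_\circ^{-2}$.

Both $\psi$ and $F^\circ\psi$ have positive definite covariance matrices. Indeed, a linear combination of the entries of $\psi$ has the form
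$$A^\circ(F^\circ)^{-2}(\tilde LF^\circ-\tilde FL^\circ)u,$$
where $\tilde F$ and $\tilde L$ have no constant term and $\deg\tilde F\le m_f$. If this signal, or $F^\circ$ times it, has zero variance, then $\tilde LF^\circ=\tilde FL^\circ$. By coprimality, $\tilde F$ is a constant multiple of $F^\circ$. Comparing constant terms gives $\tilde F=0$, and then $\tilde L=0$.

### 3.2 High order ARX model

**Assumption 3.1 (Model order).** The ARX order $n=n(N)$ satisfies $n\to\infty$ and $n^4/N\to0$.

This is implied by the assumption in [2], which has an exponent larger than four. The least squares ARX estimate is
$$\hat\eta=\begin{bmatrix}\hat a\\ \hat b\end{bmatrix}=\langle\varphi,\varphi\rangle^{-1}\langle\varphi,y\rangle,\qquad \varphi=\begin{bmatrix}-\Gamma_ny\\ \Gamma_nu\end{bmatrix},$$
with polynomials $\hat A=1+\hat a^\top\Gamma_n$ and $\hat B=\hat b^\top\Gamma_n$. The second half of its normal equations reads
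$$\langle\Gamma_nu,\ \hat Ay-\hat Bu\rangle=0. \tag{2}$$

The transfer matrix from $(w,e)$ to $(y,u)$ has determinant $-H^\circ F_u$, which does not vanish on the unit circle. The spectrum of $(y,u)$ is therefore bounded below by some $\lambda I$ with $\lambda>0$. By Parseval's formula,
$$\mathrm E\,\varphi_t\varphi_t^\top\ge\lambda I\quad\text{for all }n. \tag{3}$$
In [2], $(\delta/2)I$ is added to $\langle\varphi,\varphi\rangle$ when its least eigenvalue is at most $\delta/2$, for a small $\delta>0$. We take small to mean $\delta\le\lambda$. Our theorems hold with or without this regularization.

Fix $\rho\in(0,1)$ larger than the moduli of all poles of $G^\circ$ and $1/H^\circ$. The truncation errors
$$d=\|A^\circ-A_n^\circ\|+\|B^\circ-B_n^\circ\|,\qquad \tau=\|\Psi-\Psi_n\|$$
decay at a geometric rate faster than $\rho^n$, so
$$n^2(d+\tau)=O(\rho^n). \tag{4}$$
Put $\varepsilon=A_n^\circ y-B_n^\circ u$ and $\psi^n=\Psi_nu$. One random variable will control the whole algorithm:
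$$\begin{aligned}\kappa={}&nd+N^{-1}+|\Delta(\varphi,\varphi)|+\sqrt n\,|\Delta(\varphi,\varepsilon)|\\&+|\Delta(\psi,\psi)|+|\Delta(F^\circ\psi,F^\circ\psi)|+|\Delta(\psi^n,\Gamma_nv)| .\end{aligned}$$

**Lemma 3.1.** Let Assumptions 2.1–2.3 and 3.1 hold.

(i) We have $\|\kappa-nd\|_5=O(n/\sqrt N)$, and $\mathrm P(\kappa>c)=o(N^{-5/4})$ for every $c>0$.

(ii) If $\kappa<\lambda/2$, then (2) holds and $\|\hat A-A^\circ\|+\|\hat B-B^\circ\|=O(\kappa)$.

*Proof.* See Appendix A.

## 4 Model Order Reduction Steiglitz-McBride

Let $m=\max(m_f,m_l)$. The MORSM estimate $\hat\theta_N^k$ minimizes
$$\sum_{t=m+1}^N\Big[\frac{F(\theta)\hat B-L(\theta)\hat A}{\hat F}\,u_t\Big]^2, \tag{5}$$
where $\hat F=1$ for the initialization $k=0$, and $\hat F=F(\hat\theta_N^{k-1})$ for $k\ge1$. If a singular matrix or a divergent filter prevents a step, we set that estimate and the later ones to zero. Filters act on the whole past. Appendix D shows that the theorems also hold with zero initial conditions.

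The bracket in (5) equals $\zeta_t-\hat\psi_t^\top(\theta-\theta_\circ)$, where
$$\hat\psi=\frac1{\hat F}\begin{bmatrix}-\hat B\Gamma_{m_f}\\ \hat A\Gamma_{m_l}\end{bmatrix}u,\qquad \zeta=\frac{F^\circ}{\hat F}z,\qquad z=(\hat B-G^\circ\hat A)u .$$
The estimation error therefore solves
$$\Big(\frac1N\sum_{t=m+1}^N\hat\psi_t\hat\psi_t^\top\Big)(\hat\theta_N^k-\theta_\circ)=\frac1N\sum_{t=m+1}^N\hat\psi_t\zeta_t . \tag{6}$$

## 5 Asymptotic Properties

The signal $z$ is small whenever the ARX model is accurate. By (6), this gives consistency, which is Theorem 6.1 of [2].

**Theorem 5.1.** Under Assumptions 2.1–2.3 and 3.1, for every $k\ge0$, we have $\hat\theta_N^k\to\theta_\circ$ with probability one.

*Proof.* See Appendix B.

For $k\ge1$, the right side of (6) is $\langle\psi,z\rangle$ to first order. Since $v=y-G^\circ u$,
$$z=\hat Av-(\hat Ay-\hat Bu). \tag{7}$$
The first term is close to $e$. The second is the ARX residual, which by (2) is orthogonal to $\psi^n$. This leads to the main theorem.

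**Theorem 5.2.** Let Assumptions 2.1–2.3 and 3.1 hold, fix $k\ge1$, and suppose that
$$\sqrt N\,d\,\rho^n\to0. \tag{8}$$

(a) $\sqrt N(\hat\theta_N^k-\theta_\circ)$ converges in distribution to $\mathcal N(0,\sigma_\circ^2M^{-1})$.

(b) Let $K_N\to\infty$ with $K_N=O(N^{1/8})$. Put $\check\theta_N^k=\hat\theta_N^k$ if $|\hat\theta_N^k|\le K_N$, and $\check\theta_N^k=0$ otherwise. Then
$$\lim_{N\to\infty}N\,\mathrm E\big[(\check\theta_N^k-\theta_\circ)(\check\theta_N^k-\theta_\circ)^\top\big]=\sigma_\circ^2M^{-1}.$$

*Proof.* See Appendix C.

This is Theorem 6.2 of [2] with two corrections. Section 6 shows that neither can simply be omitted.

The first is condition (8). The proof in [2] neglects truncation terms of order $d$, which is justified when $\sqrt N d\to0$. Condition (8) is weaker than that. By (4), it holds whenever $n\ge\log N/(4\log(1/\rho))$, and hence whenever $n/\log N\to\infty$.

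The second is the safeguard in (b). By Theorem 5.1, with probability one it changes the estimate for only finitely many $N$.

## 6 Counterexamples

Both examples use
$$G^\circ=\frac{0.5q^{-1}}{1-0.5q^{-1}},\qquad H^\circ=1,\qquad u=w .$$
The $w_t$ are uniform on $\{-1,0,1\}$, the $e_t$ are uniform on $[-\sqrt2,\sqrt2]$, and all are independent. The system, input and noise satisfy the assumptions of [2] as printed. The proofs of the theorems do not use this section.

### 6.1 Slowly growing order

First fix $n$. By Lemma 2.1 and (3), $(\hat A,\hat B)$ converges in probability to the population least squares solution $(\bar A,\bar B)$. Define $\bar z$ and $\bar\psi$ like $z$ and $\hat\psi$, using $\bar A,\bar B,F^\circ$. The residual $\bar Ae-\bar z$ is uncorrelated with $\varphi$.

If $\bar z=0$, correlating the residual with $y_{t-1},\dots,y_{t-n}$ gives $\bar A=1$. Then $G^\circ=\bar B$ would be a polynomial, which it is not. Hence $\mathrm E\bar z_t^2>0$.

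Correlating with the past inputs gives $\mathrm E[(\bar Bu_t)\bar z_t]=0$, so
$$\mathrm E[(G^\circ\bar Au_t)\bar z_t]=-\mathrm E\bar z_t^2\ne0 .$$
Since $G^\circ\bar Au$ is half the second entry of $\bar\psi$, we have $\mathrm E\bar\psi_t\bar z_t\neq0$.

Let $T_N=|\hat\theta_N^1-\theta_\circ|+|\hat\theta_N^2-\theta_\circ|$. On the event $T_N\le\epsilon$, with $\epsilon$ small, equation (6) for $k=2$, together with (1) and Lemma 2.1, gives
$$|\mathrm E\bar\psi_t\bar z_t|\le C_n\epsilon+o_p(1).$$
Thus $\mathrm P(T_N\le\epsilon_n)\to0$ for some $\epsilon_n>0$.

Choose increasing $N_n\ge n^5$ such that, for $N\ge N_n$, this probability is at most $1/n$ and $\sqrt N\epsilon_n\ge n$. Use order $n$ when $N_n\le N<N_{n+1}$. The order assumption of [2] then holds, but $\sqrt N\,T_N\to\infty$ in probability. So without (8), part (a) fails for at least one of $k=1,2$.

### 6.2 Infinite second moment

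The input vanishes over the record with positive probability, so a statement on moments needs some convention for undefined estimates. A convention alone is not enough in general.

Use zero initial conditions and the regularized ARX estimate, with $N\ge4$ and $n\ge3$. Condition on the event, of positive probability, that $u_{N-2}=1$ and all other $u_1,\dots,u_N$ vanish. The regressor $u_{t-3}$ is then zero throughout the record. Hence the regularization is active, and $\hat\eta$ is a smooth function of $(y_1,\dots,y_N)$.

Only $t=N-1$ and $t=N$ contribute to (5). Whatever $\hat F$ is, both terms vanish exactly when $\hat b_1-l_1=0$ and $\hat b_2+f_1\hat b_1-l_1\hat a_1=0$. If $\hat b_1\ne0$, every iteration therefore returns
$$\hat f_1=\hat a_1-\hat b_2/\hat b_1 .$$
At $(y_1,\dots,y_N)=(0,\dots,0,x,0.2)$ we have $\hat b_1=x/(1+N\delta/2)$. At $x=0$ we also have $\hat b_2=0.2/(1+N\delta/2)$. Near this point, $\hat b_1$ can replace $y_{N-1}$ as a coordinate, and $|\hat f_1|\ge c/|\hat b_1|$ for some $c>0$.

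Since $|G^\circ u_t|\le1$, the outputs have, given the input, a constant positive density on $[-0.4,0.4]^N$. It follows that $\mathrm E|\hat\theta_N^k|^2=\infty$ for every $k$.

## 7 Conclusion

MORSM is efficient in open loop because the ARX residual is orthogonal to the past inputs, and these nearly span the gradient of the predictor. Once this is used, a crude bound on the ARX error is all that is required. The limit law follows under the truncation condition (8), and the second moments converge if very large estimates are also discarded.

## Appendix A. Proofs of Lemmas 2.1 and 3.1

We use two standard facts about a scalar martingale difference sequence $\xi_t$.

* **Burkholder's inequality** [5, Theorem 2.10, combined with Minkowski's inequality]. For $p\ge2$, $\|\sum_{t=1}^N\xi_t\|_p\le C_p\sqrt N\sup_t\|\xi_t\|_p$.
* **Central limit theorem** [5, Corollary 3.1]. Suppose that $\sup_t\|\xi_t\|_4<\infty$ and that $N^{-1}\sum_{t=1}^N\mathrm E[\xi_t^2|\mathcal F_{t-1}]$ tends in probability to a constant $s^2$. Then $N^{-1/2}\sum_{t=1}^N\xi_t$ tends in distribution to $\mathcal N(0,s^2)$.

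**Proof of Lemma 2.1.** By bilinearity and Minkowski's inequality, it suffices to treat $x_t=\alpha_{t-i}$ and $z_t=\beta_{t-j}$, with $\alpha,\beta\in\{w,e\}$ and $i\le j$. Then $x_tz_t-\mathrm Ex_tz_t$ is a martingale difference for the filtration $(\mathcal F_{t-i})_t$. For $i<j$, this follows from the zero conditional means. For $i=j$, it follows from the constant conditional variances if $\alpha=\beta$, and from independence if $\alpha\ne\beta$. These differences are bounded in $L^5$, uniformly in $t,i,j$, so Burkholder's inequality applies. ∎

**Proof of Lemma 3.1.** (i) The scalar signals in $\kappa$ are obtained from $(w,e)$ by filters with norms bounded in $n$. By Lemma 2.1, each entry of each matrix $\Delta$ has $L^5$ norm $O(N^{-1/2})$. A matrix with $r$ such entries has $L^5$ norm $O(\sqrt{r/N})$, by Minkowski's inequality in $L^{5/2}$. The five matrices have $4n^2$, $2n$, $O(1)$, $O(1)$ and $O(n)$ entries, which gives the first claim.

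Since $nd\to0$ and $n=o(N^{1/4})$, Markov's inequality gives, for fixed $c$ and large $N$,
$$\mathrm P(\kappa>c)\le\mathrm P(\kappa-nd>c/2)=O(n^5N^{-5/2})=o(N^{-5/4}).$$

(ii) By (3), $\langle\varphi,\varphi\rangle>(\lambda/2)I$. The regularization is therefore inactive, and (2) holds. Let $\eta_\circ^n$ collect the coefficients of $A_n^\circ-1$ and $B_n^\circ$. Then $\varepsilon=y-\varphi^\top\eta_\circ^n$, so
$$\hat\eta-\eta_\circ^n=\langle\varphi,\varphi\rangle^{-1}\langle\varphi,\varepsilon\rangle .$$
We have $\mathrm E\varphi_te_t=0$ and $\|\varepsilon_t-e_t\|_2=O(d)$, so each entry of $\mathrm E\varphi_t\varepsilon_t$ is $O(d)$. Hence
$$\begin{aligned}\|\hat A-A^\circ\|+\|\hat B-B^\circ\|&\le\sqrt{2n}\,|\hat\eta-\eta_\circ^n|+d\\&=O\big(\sqrt n\,|\Delta(\varphi,\varepsilon)|+nd\big)=O(\kappa).\qquad∎\end{aligned}$$

## Appendix B. Proof of Theorem 5.1

We show by induction on $k$ that there is $c_k\in(0,\lambda/2)$ such that, whenever $\kappa\le c_k$, steps $0,\dots,k$ can be carried out and
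$$\hat\theta_N^k-\theta_\circ=O(\kappa). \tag{B.1}$$

Let $F_*=1$ if $k=0$, and $F_*=F^\circ$ if $k\ge1$. Then $\|\hat F-F_*\|=O(\kappa)$, trivially for $k=0$ and by the induction hypothesis otherwise. For small $\kappa$, the geometric series
$$\hat F^{-1}=F_*^{-1}\sum_{j\ge0}(1-\hat F/F_*)^j$$
shows that $1/\hat F$ is stable and that $\|1/\hat F-1/F_*\|=O(\kappa)$. Lemma 3.1(ii) and $B^\circ=G^\circ A^\circ$ give $\|\hat B-G^\circ\hat A\|=O(\kappa)$. By (1), uniformly in $t$,
$$z_t=O(\kappa),\qquad \hat\psi_t=\frac{F^\circ}{F_*}\psi_t+O(\kappa),\qquad \zeta_t=\frac{F^\circ}{F_*}z_t+O(\kappa^2). \tag{B.2}$$

The right side of (6) is thus $O(\kappa)$. By the definition of $\kappa$, the matrix on the left is within $O(\kappa)$ of the covariance matrix of $F^\circ\psi$ if $k=0$, and of $\psi$ if $k\ge1$. Here the $m$ omitted terms contribute $O(1/N)=O(\kappa)$. Both covariance matrices are positive definite, which proves (B.1) for small $c_k$.

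By Lemma 3.1(i) and the Borel-Cantelli lemma, $\kappa\to0$ with probability one. The theorem follows. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Linearization

Fix $k\ge1$ and work on the event $\Omega=\{\kappa\le c_k\}$. By (B.2) and $1/N\le\kappa$, equation (6) reads
$$\big(M+O(\kappa)\big)(\hat\theta_N^k-\theta_\circ)=\langle\psi,z\rangle+O(\kappa^2).$$
Using (B.1), $\psi_t-\psi^n_t=O(\tau)$ and $z_t=O(\kappa)$, we obtain
$$M(\hat\theta_N^k-\theta_\circ)=\langle\psi^n,z\rangle+O(\kappa^2+\tau\kappa).$$
The entries of $\psi_t^n$ are linear combinations of $u_{t-1},\dots,u_{t-n}$. So (2) and (7) give the exact identity
$$\langle\psi^n,z\rangle=\langle\psi^n,\hat Av\rangle=\langle\psi^n,A_n^\circ v\rangle+\langle\psi^n,\Gamma_nv\rangle(\hat a-a^\circ),$$
where $A_n^\circ=1+(a^\circ)^\top\Gamma_n$.

Since $u$ and $v$ are uncorrelated, $\langle\psi^n,\Gamma_nv\rangle=\Delta(\psi^n,\Gamma_nv)=O(\kappa)$. Also, $\hat a-a^\circ=O(\kappa)$ by Lemma 3.1(ii). Thus, on $\Omega$,
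$$M(\hat\theta_N^k-\theta_\circ)=\langle\psi^n,A_n^\circ v\rangle+O(\kappa^2+\tau\kappa). \tag{C.1}$$

### C.2 The remainder

Let $S_N=\sqrt N\langle\psi,e\rangle$. Since $e=A^\circ v$,
$$\langle\psi^n,A_n^\circ v\rangle-\langle\psi,e\rangle=\langle\psi^n-\psi,A_n^\circ v\rangle+\langle\psi,(A_n^\circ-A^\circ)v\rangle .$$
Both terms on the right have mean zero, so Lemma 2.1 gives
$$\big\|\sqrt N\langle\psi^n,A_n^\circ v\rangle-S_N\big\|_2=O(\tau+d)\to0 .$$
Lemma 3.1(i) gives $\|\kappa\|_4=O(n/\sqrt N+nd)$. Therefore
$$\sqrt N\,\|\kappa^2+\tau\kappa\|_2=O\Big(\frac{n^2}{\sqrt N}+n\tau+\sqrt N\,d\,n^2(d+\tau)\Big)\to0,$$
by Assumption 3.1, (4) and (8).

For large $N$, (B.1) shows that $\check\theta_N^k=\hat\theta_N^k$ on $\Omega$. On its complement, Lemma 3.1(i) gives
$$N\,\mathrm E\big[|\check\theta_N^k-\theta_\circ|^2\,1_{\Omega^c}\big]=O\big(NK_N^2\,\mathrm P(\Omega^c)\big)\to0 .$$
Moreover, $\|S_N\|_4=O(1)$ by Lemma 2.1, so $\|S_N1_{\Omega^c}\|_2\le\|S_N\|_4\,\mathrm P(\Omega^c)^{1/4}\to0$. Combining these bounds with (C.1),
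$$\big\|\sqrt N(\check\theta_N^k-\theta_\circ)-M^{-1}S_N\big\|_2\to0. \tag{C.2}$$

### C.3 The limit

The vector $\psi_t$ is bounded and $\mathcal F_{t-1}$-measurable. Hence $\psi_te_t$ is a martingale difference, bounded in $L^4$, with conditional covariance $\sigma_\circ^2\psi_t\psi_t^\top$. In particular, $\mathrm E\,S_NS_N^\top=\sigma_\circ^2M$, and (C.2) proves (b).

By Lemma 2.1, $\langle\psi,\psi\rangle\to M$ in probability. The central limit theorem, applied to each linear combination of the entries, gives $S_N\to\mathcal N(0,\sigma_\circ^2M)$ in distribution. Since $\mathrm P(\check\theta_N^k\ne\hat\theta_N^k)\to0$, (C.2) proves (a). ∎

## Appendix D. Zero initial conditions

Suppose that the algorithm replaces $u_t$ and $y_t$ by zero for $t\le0$. Compute $v=y-G^\circ u$, $\varphi$, $\varepsilon$, $\psi$, $\psi^n$ and $z$ from these truncated data, but keep the original expectations in $\kappa$ and the original $S_N$. The pathwise arguments for Lemma 3.1(ii), (B.1) and (C.1) are unchanged.

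Each scalar signal in $\kappa$ or in $\langle\psi^n,A_n^\circ v\rangle$ comes from $(u,y)$ through a deterministic filter with $\sum_i|x_i|=O(1)$ and $\sum_ii|x_i|=O(n)$. Truncation changes its value at time $t\ge1$ by $O(\sum_{i\ge t}|x_i|)$ in $L^{10}$, and these changes sum to $O(n)$. By Hölder's inequality, each scalar sample covariance changes by $O(n/N)=o(N^{-1/2})$ in $L^5$. Lemma 3.1(i) and the limits in Section C.2 therefore remain valid, and so do both theorems.
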